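# How Rare Can Corrections Be? A $\sqrt{\log}$ Threshold for Structural Bias in Contextual Stochastic Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Shared-state methods for contextual stochastic bilevel optimization (CSBO) follow a cheap averaged surrogate $\Phi$ and occasionally correct it toward the true objective $F$. We ask how many iterations must be corrected to reach an $\epsilon$-stationary point. Let $F$ be $L$-smooth with initial gap $\Delta$, let $\|\nabla F-\nabla\Phi\|\le A$, and put $H=L\Delta/\epsilon^2$. In high dimension and for $A\ge C\epsilon$, every randomized method needs $\Omega(H^{1-C\epsilon^2/A^2})$ corrected iterations, even if $\Phi$ is convex and completely known and corrections are exact. Gradient descent ignores $\Phi$ and needs $O(H)$, so in the worst case the surrogate saves at most a constant factor once $A\gtrsim\epsilon\sqrt{\log H}$. This threshold is sharp: given exact corrections and exact solutions of surrogate subproblems, an extrapolation method needs $o(H)$ corrections whenever $A=o(\epsilon\sqrt{\log H})$. If $\Phi$ may be nonconvex and can only be evaluated locally, $\Omega(H)$ corrections are needed already at $A=C\epsilon$. All bounds count corrected iterations, not samples.

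## 1 Introduction

In contextual stochastic bilevel optimization (Hu et al., 2023), one upper decision is evaluated through many lower problems, one for each context $\xi$:

$$\min_{x\in\mathbb R^{d_x}}F(x):=\mathbb E_{\xi,\eta}\big[f(x,y^\star(x;\xi);\eta,\xi)\big],\qquad y^\star(x;\xi):=\operatorname*{argmin}_{y\in\mathbb R^{d_y}}\mathbb E_{\eta|\xi}[g(x,y;\eta,\xi)].\tag{1}$$

Anonymous (2026) show that a single-loop method that shares one lower state among all contexts targets a different function. With $\bar f=\mathbb Ef$ and $\bar G=\mathbb Eg$, that function is the surrogate

$$\Phi(x):=\bar f\big(x,\operatorname*{argmin}_y\bar G(x,y)\big).\tag{2}$$

They call $\nabla F-\nabla\Phi$ the *structural bias*. Their algorithm, RCSL-GA, compensates for it by solving contextual problems at a random fraction $p$ of the iterations. Its guarantee uses $O(\epsilon^{-4})$ corrected iterations, and they suggest adaptive correction probabilities as a next step.

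The attraction of this design is that a good surrogate should supply most of the progress. The natural benchmark is gradient descent with accurate hypergradients, which keeps no shared state and takes $O(H)$ corrected iterations, where $H=L\Delta/\epsilon^2$. We therefore ask:

*How small must the structural bias be before a surrogate can replace most of the corrections?*

In the worst case, it must be almost as small as the target accuracy. Write $A$ for a uniform bound on the bias. Our contributions are as follows.

- For $A\ge C\epsilon$ and high dimension, we prove a lower bound of $\Omega(H^{1-C\epsilon^2/A^2})$ expected corrections. It covers every rule for timing corrections, every correction batch size, and every outer update. The hard instances have a known convex surrogate and satisfy the assumptions of Anonymous (2026).
- If the surrogate may be nonconvex and is available only through local evaluations, we strengthen the bound to $\Omega(H)$ for all $A\ge C\epsilon$.
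- With exact corrections and exact surrogate subproblems, we give an algorithm that uses $o(H)$ corrections when $A=o(\epsilon\sqrt{\log H})$. This locates the threshold of the first bound.
- Taking $\Phi=0$ gives a result on ordinary smooth optimization. Among dimension-free first-order methods, gradient descent is optimal for $A$-Lipschitz objectives with $A\ge C\epsilon$ exactly when $A=\Omega(\epsilon\sqrt{\log H})$.

## 2 Related Work

**Contextual and stochastic bilevel optimization.** Hu et al. (2023) give double-loop and multilevel estimators for (1). The one-dimensional counterexample of Anonymous (2026) shows that direct shared-state transfers can fail, but it does not bound the number of corrections. Recent lower bounds for ordinary stochastic bilevel problems (Gu et al., 2026; Pan & Yang, 2026) count first-order samples and involve no surrogate.

**Optimization with a surrogate.** Chayti & Karimireddy (2022) and Woodworth et al. (2023) obtain savings when $F-\Phi$ has a small Hessian. We assume only a small gradient. Ajalloeian & Stich (2020) and Shyam & Bullins (2026) study biased oracles at accuracies no finer than the bias. Gupta & Li (2026) and Ardestani-Jaafari et al. (2026) design rules for switching between fidelities.

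**Lower bounds for stationarity.** Carmon et al. (2020) prove the $\Omega(H)$ bound for smooth functions using a *zero-chain*, a function that discloses its coordinates one at a time. Their chain has gradients of order $\epsilon\sqrt H$. Shortening it to fit a gradient bound $A$ leaves about $(A/\epsilon)^2$ links. In the parameter range of Kornowski's (2026) nonsmooth lower bound, the chain length is also polynomial in the ratio of the Lipschitz constant to $\epsilon$.

**Relation to our work.** Our basic chain has length exponential in $(A/\epsilon)^2$, and a recursive construction lengthens it further without increasing that ratio. Several ingredients are borrowed:

- Offsets that keep later pieces inactive come from Nemirovski (1994), and smoothing by infimal convolution follows Guzmán & Nemirovski (2015).
- We hide directions with a smoothed version of the channel function of Kornowski & Shamir (2022).
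- Our bilevel embedding extends the sign cancellation in the example of Anonymous (2026).
- Our algorithm uses the pattern move of Hooke & Jeeves (1961). Its analysis adapts a multiscale variance argument from selective prediction (Drucker, 2013; Qiao & Valiant, 2019).

## 3 From Structural Bias to Correction Complexity

Throughout, $c$ and $C$ are positive absolute constants, and

$$H:=\frac{L\Delta}{\epsilon^2},\qquad K:=\frac{\epsilon^2}{A^2}\log_2H.\tag{3}$$

**Assumption 1.** *The functions $F$ and $\Phi$ are continuously differentiable, $\nabla F$ is $L$-Lipschitz, $F(0)-\inf F\le\Delta$, and $\|\nabla F(x)-\nabla\Phi(x)\|\le A$ for all $x$.*

We call an instance *regular* if it also satisfies Assumption 1 of Anonymous (2026) on $\mathbb R^{d_x}\times\{\|y\|\le2\}$, with constants depending only on $L$ and $\Delta$. That assumption requires every sample of $g$ to be strongly convex in $y$, every sample of $f,g,\nabla f,\nabla g,\nabla^2g$ to be Lipschitz, and the sample derivatives to be unbiased with bounded variance.

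**Definition 1 (Corrected method).** *A corrected method is a randomized algorithm with three kinds of access.*

1. ***Surrogate.*** *With full access, it is given the functions $\bar f,\bar G,\Phi$. With local access, it may evaluate their values and gradients, and $\nabla^2\bar G$.*
2. ***Joint samples.*** *It may draw independent pairs $(\xi,\eta)$ and adaptively evaluate $(f,\nabla f,g,\nabla g,\nabla^2g)$ for any stored pair at any $(x,y)$. It sees a pair only through these evaluations.*
3. ***Corrections.*** *It may name one upper point $x$, or several at once. It then learns the sampling distributions and the values $(f,\nabla f,g,\nabla g,\nabla^2g)(x,y;\eta,\xi)$ for all $y,\eta,\xi$. In particular, it learns $F(x)$ and $\nabla F(x)$.*

*The method has budget $Q$ if its evaluations and corrected points number at most $Q$ in total. It succeeds if its output satisfies $\mathbb E\|\nabla F(\widehat x)\|^2\le\epsilon^2$.*

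One correction can simulate any amount of conditional sampling and lower-level solving at $x$. Definition 1 therefore includes RCSL-GA with any inner parameters, adaptive probabilities $p_t$, and momentum or Adam-type updates. Its expected number of corrections is $\sum_t\mathbb Ep_t$.

Let $\mathcal N$ be the infimum of the worst-case expected number of corrections over full-access methods that succeed under Assumption 1 in every dimension. The budget may be any finite number independent of the dimension.

Gradient descent gives $\mathcal N\le2H+1$. If $A\le\epsilon/3$, then $\mathcal N=0$: some point has $\|\nabla\Phi\|\le2\epsilon/3$, and every such point is $\epsilon$-stationary for $F$.

## 4 Lower Bounds on the Number of Corrections

### 4.1 A Known Convex Surrogate

**Theorem 1 (Full surrogate access).** *Let $H\ge C$, $A\ge C\epsilon$, and $Q\ge1$. There is a family of regular instances satisfying Assumption 1, with a common convex surrogate, $d_x=O(H\log(QH))$ and $d_y=O(\log(2Q))$, for which the following holds. Every full-access method with budget $Q$ that succeeds on the family uses, on some member, at least*

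$$cH\,2^{-CK}=cH^{1-C\epsilon^2/A^2}\tag{4}$$

*corrections in expectation.*

The proof is in Appendices A and B. For fixed $L,\Delta,A$, no rule for choosing correction probabilities achieves $\sum_t\mathbb Ep_t=o(\epsilon^{-2})$. Thus the $O(\epsilon^{-4})$ corrected iterations of RCSL-GA can be reduced at best to the number that gradient descent needs without a surrogate.

The construction starts from a smoothed version of

$$s\longmapsto\min_{0\le t\le T}\big\{t+G\,\|(s_{t+1},\dots,s_T)_+\|\big\}.$$

This function is $G$-Lipschitz, and it can exceed $t$ only by using a coordinate after $t$. Its generalized gradients can be small when many pieces tie. However, pieces whose tail norms have the same order have nearly aligned gradients, and there are only $O(\log T)$ such orders. Ties therefore reduce the slope by a factor of at most $O(\sqrt{\log T})$, so $G\asymp\sqrt{\log T}$ suffices.

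For smaller bias, we nest short chains inside one another. Each level of nesting loses a constant factor in the number of links relative to the function range. The upper and lower slope bounds do not deteriorate from one level to the next.

### 4.2 A Locally Evaluated Surrogate

**Theorem 2 (Local surrogate access).** *Let $H\ge C$, $A\ge C\epsilon$, and $Q\ge1$. There is a family of regular instances satisfying Assumption 1, with possibly nonconvex surrogates and dimensions as in Theorem 1, such that*

$$\sup_x|F(x)-\Phi(x)|\le C\epsilon^2/L.$$

*Every local-access method with budget $Q$ that succeeds on the family uses at least $cH$ corrections in expectation on some member.*

The proof is in Appendix B.3. On this family, gradient descent from a global minimizer of $\Phi$ needs only $O(1)$ corrections. Local access raises that number to $\Omega(H)$, even with a budget exponential in $\min\{d_x/H,d_y\}$.

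## 5 Sharpness of the Threshold

Call a routine $\Pi$ a *$(\rho,r)$-descent routine* if, from any $x$, it either halts the whole computation at an $\epsilon$-stationary point or returns $x'$ with

$$\|x'-x\|\le r,\qquad F(x')\le F(x)-\rho r.$$

Algorithm 1 tries to replace a block of calls to $\Pi$ by repeating the previous displacement, adjusted using $\Phi$.

**Algorithm 1** $\mathsf{Skip}(j,x)$

**Input:** a $(\rho,r)$-descent routine $\Pi$ and a tolerance $\delta$.

1. If $j=0$, return $\Pi(x)$.
2. Set $x'\leftarrow\mathsf{Skip}(j-1,x)$ and $\ell\leftarrow2^{j-1}r$.
3. Choose $w\in\operatorname{argmin}\{\Phi(w)+A\|w-(2x'-x)\|:\|w-x'\|\le\ell\}$.
4. Obtain $F(x')$ and $F(w)$ with two corrections.
5. If $F(w)\le F(x')-(\rho-\delta)\ell$, return $w$. Otherwise return $\mathsf{Skip}(j-1,x')$.

Line 3 uses no correction, and it is a convex problem when $\Phi$ is convex. If the proposal is rejected and the ensuing call is expensive, the trajectory must have turned. A path of bounded speed cannot turn substantially at every scale.

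**Theorem 3 (Savings below the threshold).** *Let $H\ge1$ and $A\ge\epsilon$. Under Assumption 1, a deterministic full-access method built from Algorithm 1 finds $\widehat x$ with $\|\nabla F(\widehat x)\|\le\epsilon$ using at most*

$$32H\,2^{-K^{1/3}/22}\tag{5}$$

*corrections. Each correction requests only the exact value and gradient of $F$ at one point.*

**Corollary 4 (The threshold).** *Along any sequence of parameters with $H\to\infty$ and $A\ge C\epsilon$,*

$$\mathcal N=\Theta(H)\iff A=\Omega\big(\epsilon\sqrt{\log H}\big),\qquad \mathcal N=o(H)\iff A=o\big(\epsilon\sqrt{\log H}\big).$$

**Corollary 5 (Smooth Lipschitz objectives).** *For $H\ge C$ and $A\ge C\epsilon$, the bounds (4) and (5) hold for the dimension-free randomized value-and-gradient complexity of $\epsilon$-stationarity on $L$-smooth, $A$-Lipschitz functions with initial gap at most $\Delta$.*

Proofs are in Appendix C.

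## 6 Conclusion

In high dimension, a bound on the structural bias guarantees more than a constant-factor saving in corrected iterations only when that bound is $o(\epsilon\sqrt{\log H})$. Guarantees for rarer correction at larger bias must use further structure, such as similar Hessians.

We have located the threshold but have not determined the rate below it, where $\mathcal N/H$ lies between $c2^{-CK}$ and $C2^{-cK^{1/3}}$. Theorem 3 uses idealized corrections and has large constants, so its role is to establish sharpness. Our results do not bound the number of samples spent within a correction.

## A Long Chains with Nearly Constant Slope

Vector inequalities and positive parts are coordinatewise. The chains in this appendix increase with progress; Appendix B negates them.

### A.1 The Base Chain

Fix an integer $T\ge120$ and put $G=\sqrt{\log_2(16T)}$, so that $9\le G^2\le T$. Define

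$$\tau(r)=\frac\pi2+\arctan r,\qquad\varphi(r)=G\sqrt{G^2+r^2}-G^2=\frac{r^2}{1+\sqrt{1+r^2/G^2}}.$$

For $r\ge0$, we have $r-1\le\varphi(r)\le r^2/2$ and $r\varphi'(r)\le2\varphi(r)$.

For $s\in\mathbb R^T$, let $s^{(t)}$ be $s_+$ with its first $t$ coordinates set to zero. Put $P_T=4T$ and

$$P_t(s)=4t+\tau(s_{t+1})+\varphi(\|s^{(t)}\|),\qquad 0\le t<T.$$

For $0<\lambda\le1/4$, let

$$P=\min_{0\le t\le T}P_t,\qquad B_\lambda(s)=\max_{s'}\Big\{P(s')-\frac{\|s'-s\|^2}{2\lambda}\Big\}.$$

**Lemma 6.** *The function $B=B_\lambda$ has the following properties.*

*(i) $0\le B\le4T$, $\nabla B\ge0$, $\|\nabla B\|\le2G$, and $\nabla B$ is $3/\lambda$-Lipschitz.*

*(ii) $\partial_iB(s)\le2(1+(s_i)_+)$ and $\sum_i\partial_iB(s)(1+(s_i)_+)\le11T$.*

*(iii) Suppose $0\le k<T$ and $s_i\le0$ for all $i>k$. Then $B(s)\le4k+4$ and $\partial_iB(s)=0$ for $i>k+1$. Moreover, $\partial_{k+1}B(s)\ne0$ implies $B(s)\ge4k-2\lambda G^2$.*

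*(iv) If $s\ge-2$ and $B(s)\le2T$, then $\|\nabla B(s)\|\ge1/6$.*

*Proof.* **Step 1: the envelope.** For $t<T$,

$$\nabla P_t(s)=\tau'(s_{t+1})e_{t+1}+\frac{G\,s^{(t)}}{\sqrt{G^2+\|s^{(t)}\|^2}}.$$

This vector is nonnegative, has norm at most $2G$, and is 2-Lipschitz in $s$. Hence $-P+\|\cdot\|^2$ is convex.

We use the standard properties of the Moreau envelope of such a weakly convex function (see, e.g., Davis & Drusvyatskiy, 2019). The maximizer $\hat s$ is unique and $(1-2\lambda)^{-1}$-Lipschitz in $s$, and

$$w:=\nabla B(s)=\frac{\hat s-s}{\lambda}=\sum_t\mu_t\nabla P_t(\hat s),\qquad B(s)=P(\hat s)-\frac\lambda2\|w\|^2.\tag{6}$$

Here $\mu$ is a probability vector supported on the *active* indices, those with $P_t(\hat s)=P(\hat s)$. This proves (i) and shows $\hat s\ge s$.

Write $r_t=\|\hat s^{(t)}\|$. Every active $t$ has $\varphi(r_t)\le4T$, and hence $r_t\le4T+1$.

**Step 2: coordinates.** By (6), $w_i\le\mu_{i-1}+(\hat s_i)_+\le\mu_{i-1}+(s_i)_++\lambda w_i$. Therefore

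$$w_i\le\tfrac43\big(\mu_{i-1}+(s_i)_+\big).\tag{7}$$

Also $\|w\|_1\le2G\sqrt T\le2T$, and

$$\langle w,s_+\rangle\le\langle w,\hat s_+\rangle\le\tfrac12+\max_{t\text{ active}}r_t\varphi'(r_t)\le\tfrac12+8T.$$

This proves (ii).

Under the hypothesis of (iii), (7) gives $(\hat s_i)_+\le\mu_{i-1}/3$ for $i>k$. Thus $r_k\le1/3$ and

$$B(s)\le P_k(\hat s)\le4k+\pi+\tfrac1{18}<4k+4.$$

No $t>k$ is active, so (7) gives $w_i=0$ for $i>k+1$. If $w_{k+1}\ne0$, then $k$ is active, and (6) gives the last claim of (iii).

**Step 3: the slope.** Under the hypothesis of (iv), $P(\hat s)\le2T+2\lambda G^2<4T$, so $T$ is inactive. Place an active $t$ in group $0$ if $r_t<1$, and in group $j\ge1$ if $2^{j-1}\le r_t<2^j$. Only $j\le G^2$ can occur. Let $m_j$ be the total weight of group $j$, and let $w^j$ be its contribution to $w$.

Group $0$ has at most one member, because its values $P_t(\hat s)$ lie in the disjoint intervals $(4t,4t+\pi+\frac12)$. For that member $-2\le\hat s_{t+1}<1$. Hence $\|w^0\|\ge m_0\gamma_0$, where $\gamma_0=1/5$.

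For a nonempty group $j\ge1$, let $t^*$ be its largest index. Every $t$ in the group satisfies

$$\Big\langle\nabla P_t(\hat s),\frac{\hat s^{(t^*)}}{r_{t^*}}\Big\rangle\ge\frac{Gr_{t^*}}{\sqrt{G^2+r_t^2}}\ge\gamma_j:=\frac{G2^{j-1}}{\sqrt{G^2+4^j}}.$$

Hence $\|w^j\|\ge m_j\gamma_j$, and $\gamma_j^{-2}=4^{1-j}+4/G^2$. The vectors $w^j$ are nonnegative, so their inner products are nonnegative. By Cauchy–Schwarz,

$$\|w\|^2\ge\sum_jm_j^2\gamma_j^2\ge\Big(\sum_{0\le j\le G^2}\gamma_j^{-2}\Big)^{-1}\ge\frac1{25+4/3+4}>\frac1{36}.\qquad\square$$

### A.2 A Gate

The next function combines the progress $p$ of an outer chain with the progress $q$ of an inner chain. Near $p=0$, it conceals the outer chain until $q$ exceeds one.

**Lemma 7.** *There are an absolute constant $\kappa\ge1$ and a function $\Psi:\mathbb R\times[0,\infty)\to\mathbb R$ such that:*

*(i) $\nabla\Psi\ge0$, $\kappa^{-1}\le\|\nabla\Psi\|\le\kappa$, and $\nabla\Psi$ is $\kappa$-Lipschitz.*

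*(ii) $\Psi(p,q)=p$ for $|p|\ge10$, and $\Psi_q=0$ for $q\ge2$. Also, $\Psi_p=0$ when $|p|\le1$ and $q\le1$.*

*(iii) For $q\le1$, $\;\kappa^{-2}\Psi_p^2\le1-\Psi_q^2\le\kappa^2\Psi_p^2$.*

*Proof.* Put $e=(|p|-1)_+$ and $\beta(p)=(1-e^2)_+^2$. Choose an odd function $\alpha$ with Lipschitz derivative such that $\alpha=6e^2$ on $[0,2]$, $\alpha'>0$ on $(1,\infty)$, and $\alpha(p)=p$ for $p\ge10$. This is possible because $\alpha(2)=6<10$.

Choose a smooth nondecreasing $\zeta$ that is zero on $[0,1]$, positive on $(1,\infty)$, and one on $[2,\infty)$. Set

$$\Psi(p,q)=\alpha(p)+\beta(p)\Big[(1-\zeta(q))\,q+\zeta(q)\frac{18+p}8\Big].$$

Property (ii) follows directly, and $\nabla\Psi=(\alpha',0)$ for $|p|\ge2$.

For $|p|\le2$, the bracket lies in $[0,5/2]$ and is nondecreasing in $q$. Since $\alpha'=12e$ and $|\beta'|\le4e$, we get $\Psi_q\ge0$ and $\Psi_p\ge2e+\beta\zeta/8$. Thus $\Psi_p>0$ except when $|p|\le1$ and $q\le1$, and there $\Psi_q=1$. The gradient is Lipschitz and takes all its values on $[-10,10]\times[0,2]$. Compactness gives (i).

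For $q\le1$ and $|p|\le2$, we have $\Psi_p\in[8e,16e]$ and

$$1-\Psi_q^2=1-(1-e^2)^4\in[e^2,4e^2].$$

For $|p|\ge2$, (iii) follows from (i). Enlarging $\kappa$ completes the proof. $\square$

### A.3 Nesting the Chains

Given a partition of the coordinates into ordered *stages* $1,\dots,N$, write

$$\Omega_k=\{s:s_i\le0\text{ for every }i\text{ in stages }k,\dots,N\}.$$

**Proposition 8.** *Let $S\ge120$ and $\Gamma\ge18$. There are $1\le n\le a\le S$, a function $W:\mathbb R^n\to[0,4a]$, and a partition into $N\ge S^{1-11/\Gamma}/240$ stages such that:*

*(i) On $\Omega_k$, $\partial_iW=0$ for all $i$ in stages after $k$. On $\Omega_N$, $W\le a$.*

*(ii) $\nabla W\ge0$ and $\|\nabla W\|\le2\kappa\sqrt\Gamma$. If $s\ge-2$ and $W(s)\le2a$, then $\|\nabla W(s)\|\ge1/(6\kappa)$.*

*(iii) $\nabla W$ is $C$-Lipschitz, $\partial_iW\le2\kappa(1+(s_i)_+)$, and $\sum_i\partial_iW\,(1+(s_i)_+)\le22\kappa a$.*

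*Proof.* **Step 1: the recursion.** Let $T$ be a positive multiple of $120$. Set $a_\ell=T(T/4)^{\ell-1}$ and

$$O_1=B_{1/4},\qquad O_\ell(s)=\frac{a_\ell}TB_{1/G^2}\Big(\frac{Ts}{a_\ell}\Big)\quad(\ell\ge2).$$

We construct functions $W_\ell$ satisfying (i)–(iii) with $a_\ell$ and $G$ in place of $a$ and $\sqrt\Gamma$. We also maintain

$$W_\ell=O_\ell\quad\text{on the open set }\{W_\ell>a_\ell\},\tag{8}$$

where $O_\ell$ acts on $T$ designated outer coordinates.

Take $W_1=O_1$. Its first $T/4-1$ stages are single coordinates, and its last stage contains the rest. Lemma 6 gives all the claims.

Given $W_\ell$, let $b=T/120$. Take new outer variables $s\in\mathbb R^T$ and $b$ disjoint copies $s^1,\dots,s^b$ of the variables of $W_\ell$. With $p=O_{\ell+1}(s)/a_\ell$ and $q_j=W_\ell(s^j)/a_\ell$, define

$$\frac{W_{\ell+1}}{a_\ell}=p+\sum_{j=1}^b\big[\Psi(p-20j,q_j)-(p-20j)\big].$$

Call $[20j-10,20j+10]$ *gate $j$*. The gates have disjoint interiors and lie in $[0,T/4]$. When $p$ is outside them, $W_{\ell+1}=O_{\ell+1}$. When $p$ lies in gate $j$, so does $W_{\ell+1}/a_\ell$, by monotonicity of $\Psi$. This proves (8) and the range bound. In gate $j$,

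$$\nabla W_{\ell+1}=\Psi_p\nabla O_{\ell+1}(s)+\Psi_q\nabla W_\ell(s^j),\tag{9}$$

and the two terms use disjoint coordinates.

**Step 2: stages.** Let $E_j$ contain the outer coordinates $20(j-1)+1,\dots,20j$ for $j\le b$, and let $E_{b+1}$ contain the remaining ones. Order the stages as

$$E_1,\ \text{the stages of copy }1,\ E_2,\ \dots,\ \text{the stages of copy }b,\ E_{b+1}.$$

Fix a point of $\Omega_k$. Suppose first that stage $k$ is $E_j$. Lemma 6(iii) gives $p\le20(j-1)+1$, so copies $j,j+1,\dots$ have zero partial derivatives. It also shows that the outer coordinates after $E_j$ have zero partial derivatives. For $j=b+1$, the bound on $p$ gives $W_{\ell+1}\le a_{\ell+1}$.

Suppose next that stage $k$ belongs to copy $j$. Then $p\le20j+1$, so later copies have zero partial derivatives. By induction, so do later stages of copy $j$, and $q_j\le1$. Among later outer coordinates, only $\partial_{20j+1}O_{\ell+1}$ can be nonzero. If it is, Lemma 6(iii) with $\lambda=G^{-2}$ gives $p\ge20j-\frac12$. Then $\Psi_p=0$ in (9). This proves (i).

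**Step 3: slopes.** Outside the gates, (ii) follows from Lemma 6. In gate $j$, we have $\|\nabla O_{\ell+1}\|\le2G$, and $\|\nabla O_{\ell+1}\|\ge1/6$ if all coordinates are at least $-2$. The lower bounds below assume this condition.

If $q_j\le1$, then induction, (9), and Lemma 7(iii) give

$$\frac1{36\kappa^2}\le\frac{\Psi_p^2+\kappa^{-2}\Psi_q^2}{36}\le\|\nabla W_{\ell+1}\|^2\le4G^2(\Psi_p^2+\kappa^2\Psi_q^2)\le4\kappa^2G^2.$$

If $1<q_j<2$, then (8) gives the stronger bounds $1/6\le\|\nabla W_\ell\|\le2G$, and Lemma 7(i) suffices. If $q_j\ge2$, then $\Psi_q=0$, and Lemma 7(i) suffices again. This proves (ii).

**Step 4: regularity.** In (9), either $\Psi_q\le1$, or $\Psi_q\le\kappa$ and $W_\ell=O_\ell$ near $s^j$. The coordinate bound in (iii) therefore follows by induction from Lemma 6(ii). Likewise, the weighted sum is at most

$$11\kappa a_{\ell+1}+22\kappa a_\ell\le22\kappa a_{\ell+1}.$$

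Every $\nabla O_\ell$ is 12-Lipschitz, and $\nabla O_{\ell+1}$ is $12G^2/a_\ell$-Lipschitz. Let $\Lambda_\ell$ be the larger of $12\kappa$ and the Lipschitz constant of $\nabla W_\ell$. Applying the product rule to local Lipschitz constants in (9) gives

$$\Lambda_{\ell+1}\le\Lambda_\ell+\frac{12\kappa G^2+\kappa(2\kappa G)^2}{a_\ell}.$$

Since $\sum_\ell G^2/a_\ell\le2$, these constants are uniformly bounded.

**Step 5: parameters.** The dimensions satisfy $n_1=T$ and $n_{\ell+1}=T+Tn_\ell/120$, so $n_\ell\le a_\ell$. The number of stages is at least $(T/120)^\ell$. Choose

$$\ell=\Big\lceil\frac{\log_2S}{\Gamma-4}\Big\rceil,\qquad T=120\Big\lfloor\frac{S^{1/\ell}}{120}\Big\rfloor.$$

We have $S^{1/\ell}\ge\min\{S,2^{(\Gamma-4)/2}\}\ge120$. Hence $T\ge S^{1/\ell}/2$, $G^2\le\Gamma$, and $a_\ell\le S$. Finally,

$$N\ge S\,240^{-\ell}\ge S^{1-11/\Gamma}/240.\qquad\square$$

## B Proofs of the Lower Bounds

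### B.1 Hiding the Coordinates

Fix a smooth convex $\psi$ with $\psi=0$ on $(-\infty,0]$ and $\psi'=1$ on $[1,\infty)$. Then $0\le\psi(b)\le b_+$ and $b\psi'(b)\le\psi(b)+1$.

For a unit vector $u\in\mathbb R^m$, called a *key*, and for $v\in\mathbb R^m$, put

$$h=\sqrt{1+\|v\|^2},\qquad b=\langle u,v\rangle-\frac h2+3,$$

$$\sigma_0(v)=-\frac{h+12}{24},\qquad\sigma_u(v)=\sigma_0(v)+\frac{\psi(b)}6.$$

Say that $v$ *misses* $u$ if $\langle u,v\rangle\le\|v\|/4$.

**Lemma 9.** *(i) $1/40\le\|\nabla\sigma_u\|\le1$ and $(1+(\sigma_u)_+)\|\nabla^2\sigma_u\|\le C$.*

*(ii) $\langle\nabla\sigma_u(v),v\rangle\le\sigma_u(v)+1$ and $-1-\sigma_u(v)\le\|v\|$.*

*(iii) If $v$ misses $u$, then $\sigma_u(v)<0$. Moreover, either $\sigma_u$ and $\sigma_0$ have the same value and gradient at $v$, or both values lie in $(-1,0)$.*

*Proof.* We have

$$24\nabla\sigma_u=4\psi'(b)u-(1+2\psi'(b))v/h.$$

This vector has norm at most $7$, and at least $1$ when $b\ge1$. If $b<1$, then $\langle u,v\rangle<(\|v\|-3)/2$. Hence $\|v\|>1$, and the angle between $u$ and $v$ exceeds $\pi/3$. The norm is then at least $(\sqrt3/2)\|v\|/h>0.6$.

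The Hessian is

$$24\nabla^2\sigma_u=-(1+2\psi')\nabla^2h+4\psi''\nabla b\nabla b^\top.$$

Here $\|\nabla^2h\|\le1/h$ and $\sigma_u\le h/24$. The second term is bounded and vanishes unless $0<b<1$, where $\sigma_u<0$. This proves (i).

For (ii), use $\sigma_u\ge\sigma_0$ and

$$24\langle\nabla\sigma_u,v\rangle\le-h+1+4b\psi'(b)\le24\sigma_u+17.$$

If $v$ misses $u$, then $b\le3-h/4$. For $h\ge12$, this gives $\psi(b)=\psi'(b)=0$. For $h<12$, it gives $-1<\sigma_0\le\sigma_u\le-h/12$. $\square$

Take $W$ from Proposition 8 and keys $u_1,\dots,u_n$. For $x=(x_1,\dots,x_n)\in(\mathbb R^m)^n$, let $s(x)=(\sigma_{u_i}(x_i))_i$. Put $\gamma=1/(240\kappa)$, $\varrho=44\kappa a/\gamma$, and $M=\varrho+2$. Define

$$V(s)=M\arctan\frac{\sqrt{1+\|(-1-s)_+\|^2}}M,$$

$$\widehat R(x)=(V-W)(s(x)),\qquad\widehat\Phi(x)=\psi(\|x\|-\varrho),\qquad\widehat F=\widehat R+\widehat\Phi.$$

The function $\widehat\Phi$ is convex and independent of the keys. The *$k$-truncation* of a function built from $s(x)$ replaces $\sigma_{u_i}$ by $\sigma_0$ in all stages after $k$.

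**Lemma 10.** *(i) The gradients of $\widehat R,\widehat\Phi,\widehat F$ are $C_0$-Lipschitz for an absolute $C_0\ge1$. Also $|\widehat R|\le Ca$, $\widehat F(0)-\inf\widehat F\le5a$, and $\|\nabla\widehat R\|+\|\nabla\widehat\Phi\|\le3\kappa\sqrt\Gamma$.*

*(ii) If $x_i$ misses $u_i$ throughout stages $k,\dots,N$, then $\widehat R$ and its $k$-truncation have the same value and gradient at $x$.*

*(iii) If $x_i$ misses $u_i$ throughout stage $N$, then $\|\nabla\widehat F(x)\|\ge\gamma/2$.*

*Proof.* (i) The gradient of $V$ is nonpositive, has norm at most one, and is 2-Lipschitz. Its $i$th coordinate vanishes when $s_i\ge-1$.

Block $i$ of $\nabla\widehat R$ is $\partial_i(V-W)\nabla\sigma_{u_i}(x_i)$. The local Lipschitz constant of $\nabla\widehat R$ is therefore at most

$$C+\max_i|\partial_i(V-W)|\,\|\nabla^2\sigma_{u_i}(x_i)\|.$$

This is bounded by Proposition 8(iii) and Lemma 9(i). For the gap, $s(0)>-1$ gives $\widehat F(0)\le1$, while $\widehat F\ge-4a$. The remaining bounds follow from the definitions.

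(ii) The vector $s(x)$ and its truncation both lie in $\Omega_k$. By Proposition 8(i), $W$ does not depend on stages after $k$ on this convex set. Neither does $\nabla W$, by continuity from the interior.

By Lemma 9(iii), each truncated coordinate either keeps its value and gradient or stays within $(-1,0)$. In the latter case it does not affect $V$ or $\nabla V$, and $\partial_i(V-W)=0$.

(iii) Here $W(s(x))\le a$. Suppose first that $\|x\|\le\varrho+1$. By Lemma 9(ii), the argument of the arctangent is at most one.

If $\|(-1-s)_+\|>1$, then $\|\nabla V\|\ge1/(2\sqrt2)$. Otherwise $s\ge-2$, so $\|\nabla W\|\ge1/(6\kappa)$. The vectors $\nabla V$ and $-\nabla W$ are both nonpositive and cannot cancel. Lemma 9(i) then gives $\|\nabla\widehat R\|\ge\gamma$.

For every $x$, Lemma 9(ii) and Proposition 8(iii) give

$$\langle\nabla\widehat R(x),x\rangle\ge\sum_i\partial_i(V-W)\,(s_i+1)\ge-22\kappa a,$$

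because $\partial_iV\,(s_i+1)\ge0$. So the radial derivative of $\widehat R$ is at least $-\gamma/2$ when $\|x\|\ge\varrho$. There are three cases.

- If $\|x\|\le\varrho$, then $\nabla\widehat F=\nabla\widehat R$.
- If $\varrho\le\|x\|\le\varrho+1$, then $\|\nabla\widehat F\|^2\ge\gamma^2-\gamma\psi'+(\psi')^2\ge3\gamma^2/4$.
- If $\|x\|\ge\varrho+1$, then the radial derivative of $\widehat F$ is at least $1-\gamma/2$. $\square$

### B.2 Proof of Theorem 1

*Proof.* **Step 1: scaling.** Put $\tilde\epsilon=4\epsilon/\gamma$ and $\tilde L=L/C_0$, and choose

$$S=\frac{\tilde L\Delta}{5\tilde\epsilon^2},\qquad\Gamma=\Big(\frac A{3\kappa\tilde\epsilon}\Big)^2.$$

The hypotheses ensure $S\ge120$ and $\Gamma\ge18$. Set $F(x)=(\tilde\epsilon^2/\tilde L)\widehat F(\tilde Lx/\tilde\epsilon)$, and scale $R$ and $\Phi$ in the same way.

By Lemma 10, Assumption 1 holds and $\|\nabla F\|\le A$. Missing a key is invariant under scaling, so $\|\nabla F(x)\|\ge2\epsilon$ whenever $x$ misses the keys of stage $N$. Since $cH\le S\le H$, we have $N\ge cH^{1-C\epsilon^2/A^2}$.

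**Step 2: the bilevel instance.** Let $\xi$ be uniform on the unit sphere of $\mathbb R^{d_y}$, and let $\eta$ be an independent fair bit. Fix a smooth odd $\chi$ that is zero on $[-1/2,1/2]$ and one on $[2/3,\infty)$. Define

$$f(x,y;\eta,\xi)=\Phi(x)+2\eta R(x)\,\chi\bigg(\frac{\langle\xi,y\rangle}{\sqrt{1+\|y\|^2}}\bigg),\qquad g(x,y;\eta,\xi)=\frac{\|y\|^2}2-2(1-\eta)\langle\xi,y\rangle.\tag{10}$$

Then $y^\star(x;\xi)=\xi$, so the objective (1) is $\Phi+R=F$. By symmetry, $\bar f(x,y)=\Phi(x)$ and $\bar G=\|y\|^2/2$. Thus the surrogate is $\Phi$, and full access reveals nothing about the keys.

Both $R$ and $\Phi$ are $O(L)$-smooth, and $|R|=O(\Delta)$. Hence $\|\nabla R\|=O(\sqrt{L\Delta})$. The same bound holds for $\|\nabla\Phi\|\le\tilde\epsilon$.

The factor involving $\chi$ has bounded first and second derivatives. On $\|y\|\le2$, the function $g$ is 4-Lipschitz and has lower Hessian $I$. All required sample derivatives are therefore bounded, so they have bounded variance and commute with expectations. The instance is regular.

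**Step 3: a simulated run.** Draw the keys independently and uniformly from the unit sphere. Run the method against a simulator that:

- answers the $k$th correction using the $k$-truncation of $R$;
- answers joint-sample evaluations as though $R=0$;
- stops the method if it requests an $N$th correction.

Consider a query or output issued after exactly $k$ corrections. Call it *lucky* if some block of its upper point fails to miss its key in a stage after $k$. Also call it lucky if it evaluates a sample with $\eta=1$ at a point with $|\langle\xi,y\rangle|>\|y\|/2$.

In the simulated run, a key in stage $k$ is unused until correction $k$ is answered. The context of a sample with $\eta=1$ is never used. Thus each test of luck compares a uniform unit vector with a point chosen independently of it.

For uniform $u$ on the unit sphere of $\mathbb R^m$ and fixed $v$, we have $\mathbb P(\langle u,v\rangle>t\|v\|)\le e^{-mt^2/2}$ (Ball, 1997, Lemma 2.2). The probability of any lucky query or output is therefore at most

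$$(Q+1)ne^{-m/32}+2Qe^{-d_y/8}\le\tfrac14$$

for suitable $m=O(\log(QH))$ and $d_y=O(\log(2Q))$. Then $d_x=nm=O(H\log(QH))$.

**Step 4: the real run.** Couple the two runs with the same keys, samples, and internal randomness. Suppose no query or output is lucky. By (10), every joint-sample answer of the simulator is correct. The answer to a correction at $x$ is determined by the values and gradients of $R$ and $\Phi$ at $x$, so it is correct by Lemma 10(ii). By induction, the runs coincide until the simulator stops.

Suppose the method uses at most $N/4$ corrections in expectation on every member. By Markov's inequality, it uses fewer than $N$ with probability at least $3/4$. With probability at least $1/2$, its output therefore misses all keys in stage $N$.

Averaged over the keys, $\mathbb E\|\nabla F(\widehat x)\|^2\ge2\epsilon^2$. The method thus fails on some member. $\square$

### B.3 Proof of Theorem 2

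*Proof.* Keep $S$ and the scaling from Appendix B.2, but take $\Gamma=18+\log_2S$. Then $\ell=1$, $W=B_{1/4}$, and $N\ge cH$.

Define $B^0$ like $B_{1/4}$, with $\tau$ replaced by zero. The proofs of Lemma 6(i) and (ii) still apply, and (7) becomes $\partial_iB^0\le\frac43(s_i)_+$. In particular, $B^0$ depends only on $s_+$.

The difference $W-B^0$ takes values in $[0,\pi]$ and has a 24-Lipschitz gradient. The descent inequality gives $\|\nabla(W-B^0)\|^2\le48\pi$. Split the same function $\widehat F$ as $\widehat R'+\widehat\Phi'$, where

$$\widehat R'=(B^0-W)\circ s,\qquad\widehat\Phi'=(V-B^0)\circ s+\widehat\Phi.$$

Both terms have $C$-Lipschitz gradients, by the argument for Lemma 10(i). After scaling, $|R'|\le C\epsilon^2/L$ and $\|\nabla R'\|\le C\epsilon\le A$. Moreover, $\nabla\Phi'=\nabla F-\nabla R'$ has norm $O(\sqrt{L\Delta})$. Using $R'$ and $\Phi'$ in (10) therefore gives a regular instance satisfying Assumption 1.

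If $x$ misses all keys in stages after $k$, then $\Phi'$ and its $k$-truncation have the same value and gradient at $x$. This follows from Lemma 9(iii), because neither $V$ nor $B^0$ depends on a coordinate while it lies in $(-1,0)$.

Modify the simulator in two ways. It answers correction $k$ from the $k$-truncations of both $R'$ and $\Phi'$. After $k$ corrections, it answers surrogate and joint-sample evaluations from the $k$-truncation of $\Phi'$, as though $R'=0$.

A key in stage $k$ is still unused before correction $k$. In the absence of luck, every answer is correct, by the preceding observation and Lemma 10(ii). Steps 3 and 4 of Appendix B.2 now give the lower bound $N/4\ge cH$. $\square$

## C Proofs of the Upper Bound and Corollaries

### C.1 The Saving from One Application

**Lemma 11.** *Let $0<\delta\le\min\{\rho,A\}$ and $J=\lceil(24A/\delta)^2\rceil$. Then $\mathsf{Skip}(J,\cdot)$ is a $(\rho-\delta,2^Jr)$-descent routine. Whenever it returns, it has called $\Pi$ at most $2^J/4$ times.*

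*Proof.* **Step 1: the recursion tree.** Consider a run that returns. Give a call at height $j$ the two labels

$$v=\frac{\text{output}-\text{input}}{2^jr},\qquad\theta=\frac{\text{number of calls to }\Pi}{2^j}.$$

When line 5 accepts $w$, insert the missing right subtree. Label all its nodes with $v=(w-x')/\ell$ and $\theta=0$.

This produces a complete binary tree in which each label is the average of the labels of its children. By induction, $\|v\|\le1$, and a call at height $j$ lowers $F$ by at least $(\rho-\delta+\delta\theta)2^jr$. This proves the descent guarantee.

**Step 2: rejection forces a turn.** Let $z=2x'-x$. Suppose line 5 rejects $w$, and let $x''$ be the output of the right child. Then $x''$ is feasible in line 3. Since $R=F-\Phi$ is $A$-Lipschitz,

$$F(w)\le\Phi(w)+A\|w-z\|+R(z)\le\Phi(x'')+A\|x''-z\|+R(z)\le F(x'')+2A\|x''-z\|.$$

Use subscripts $\mathrm L$ and $\mathrm R$ for the children. Rejection and Step 1 give $F(w)-F(x'')\ge\delta\theta_{\mathrm R}\ell$. Also,

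$$x''-z=\ell(v_{\mathrm R}-v_{\mathrm L})=2\ell(v_{\mathrm R}-v).$$

Hence

$$\theta_{\mathrm R}\le\frac{4A}\delta\|v_{\mathrm R}-v\|.\tag{11}$$

At all other internal nodes $\theta_{\mathrm R}=0$, so (11) holds throughout the tree.

**Step 3: summing over scales.** Let $\operatorname{av}_j$ denote the average over nodes at height $j$. The parallelogram identity telescopes to

$$\sum_{j=1}^J\operatorname{av}_j\|v_{\mathrm R}-v\|^2\le1,\qquad\sum_{j=1}^J\operatorname{av}_j(\theta_{\mathrm R}-\theta)^2\le1.$$

Since $\operatorname{av}_j\theta=\theta_{\rm root}$, Jensen's inequality and (11) give

$$J\theta_{\rm root}^2\le\sum_{j=1}^J\operatorname{av}_j\big[2(\theta-\theta_{\mathrm R})^2+2\theta_{\mathrm R}^2\big]\le2+\frac{32A^2}{\delta^2}\le\frac{34A^2}{\delta^2}.$$

Therefore $\theta_{\rm root}\le1/4$. $\square$

### C.2 Proof of Theorem 3

*Proof.* Let $\Pi_0$ take eight normalized gradient steps of length $\epsilon/L$, halting if it observes a gradient of norm at most $\epsilon$. It is an $(\epsilon/2,8\epsilon/L)$-descent routine and uses at most eight corrections.

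Put $m=\lfloor K^{1/3}/22\rfloor$. If $m=0$, repeating $\Pi_0$ uses at most $2H+8\le16H$ corrections, which proves (5).

Otherwise, set $\delta=\epsilon/(4m)$. For $0\le i<m$, obtain $\Pi_{i+1}$ from $\Pi_i$ by Lemma 11. Then $\Pi_m$ is an $(\epsilon/4,\,8\epsilon2^{Jm}/L)$-descent routine, and

$$(J+1)m\le10^4m^3A^2/\epsilon^2\le\log_2H.\tag{12}$$

In addition to its calls to $\Pi_i$, the routine $\Pi_{i+1}$ uses at most $2\cdot2^J$ corrections. Since $2^J(k/4+2)\le2^{J-1}k$ for $k\ge8$, a returning call of $\Pi_i$ uses at most $8\cdot2^{(J-1)i}$ corrections.

For a call that may halt, the worst-case costs satisfy $k_0=8$ and $k_{i+1}\le2^J(k_i+2)$. Hence $k_i+4\le12\cdot2^{Ji}$.

Repeat $\Pi_m$ from the origin until it halts. The gap bound allows at most $H2^{-Jm}/2$ returning calls. By (12), the total number of corrections is at most

$$4H2^{-m}+12\cdot2^{Jm}\le16H2^{-m}\le32H\,2^{-K^{1/3}/22}.\qquad\square$$

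### C.3 Proofs of Corollaries 4 and 5

*Proof.* Theorems 1 and 3 give

$$c2^{-CK}\le\mathcal N/H\le32\cdot2^{-K^{1/3}/22}.$$

This ratio stays bounded away from zero exactly when $K$ is bounded, and it tends to zero exactly when $K\to\infty$. Corollary 4 follows from (3).

For Corollary 5, the proof of Theorem 3 applies to any smooth $A$-Lipschitz function with $\Phi=0$. Conversely, the objectives in Appendix B.2 are $A$-Lipschitz, and one correction simulates one value-and-gradient query. $\square$
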